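# Rule Applicability and Exact Schema Consequences for RDF Shape Schemas of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference rules are often deployed before their data is known, so their effect has to be predicted from a schema. Pareti, Konstantinidis, Norman and Şensoy showed how to compute the *schema consequence*, which describes exactly the subgraphs of all inferred graphs, when the schema is a set of triple patterns. We extend their theorem to schemas that also contain SHACL-style shapes with negation, regular paths, counting and recursion under the supported-model semantics, but without property-pair constraints. Rules are positive Datalog rules that may repeat variables and use inequality and type filters. We assume *bounded width*: cardinality upper bounds tie each node to at most $d$ nodes. The consequence is then a finite union of pattern schemas over tagged terms, computable in time $2^{\mathrm{poly}(N,d)}$ for inputs of size $N$. Rule applicability is EXPTIME-complete for unary $d$ and 2EXPTIME-complete for binary $d$. For schemas made of typed patterns with constant predicates and unqualified maximum cardinalities, the assumption is also necessary: applicability is undecidable on every such schema of unbounded width.

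## 1 Introduction

Workplace monitoring systems turn safety regulations into inference rules and run them over sensor data. Their operators need to know whether a rule, such as one that orders an evacuation, can ever fire, and which facts can be derived. Since the data keeps changing, the answers must come from its schema.

Pareti et al. [18] formalised this task for *triplestore schemas*, which are sets of triple patterns. Their main result (Theorem 2 of [18]) is an algorithm that computes the exact consequence of such a schema under a rule, provided that no variable is repeated in the schema or in the consequent of the rule. They leave more expressive languages, such as SHACL, to future work.

A triplestore schema judges each triple in isolation. It cannot say that every observation has a result, that an area is never both sealed and open, or that an observation concerns at most one area. Such constraints determine which facts can occur together, and hence which rules can fire. They also defeat the critical instance technique [16] on which [18] builds, because the graph of all permitted triples is no longer valid.

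This paper computes exact consequences in the presence of such constraints. The relevant parameter is the *width* of the schema, which measures how far cardinality upper bounds can be chained. Schemas without counting have width 1, and maximum cardinalities on literal-valued properties keep the width bounded. We prove three results.

1. For shape schemas of bounded width, the consequence under any set of positive rules can be computed exactly (Theorem 1). This covers all schemas and rules of [18]. The output language has to be richer than theirs.
2. We determine the complexity of applicability at bounded width, which shows that the dependence on the width cannot be made polynomial (Theorem 2).
3. For typed patterns with constant predicates and unqualified maximum cardinalities, bounded width is the exact boundary of decidability, schema by schema (Theorem 3).

The main idea is to replace each node by a *record* of all the nodes to which upper bounds tie it. Between records, upper bounds become conditions on single triples. We can therefore add all permitted triples at once, and recover a finite family of critical instances.

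## 2 Background

Let $\mathbb U$ and $\mathbb L$ be the sets of URIs and literals, jointly called *terms*. A *graph* is a finite subset of $\mathbb U\times\mathbb U\times(\mathbb U\cup\mathbb L)$. The terms are partitioned into finitely many infinite *kinds*, each containing only URIs or only literals. Kinds can represent datatypes or disjoint classes of entities. The input lists the kinds and gives the kind of each constant it mentions. A *triple pattern* is a triple that may contain variables, in any position and with repetitions.

**Rules.** A *rule* $r:A\to C$ consists of finite sets $A,C$ of triple patterns with $vars(C)\subseteq vars(A)$, and a finite set of *filters*. A filter is an inequality between variables of $A$ or constants, or a test that a variable of $A$ has a given kind. A *match* of $r$ in $I$ is a mapping $m$ that satisfies the filters and has $m(A)\subseteq I$. The graph $r(I)$ extends $I$ by $m(C)$ for every match $m$ such that $m(C)$ is a graph. The closure $clos(I,R)$ results from applying the rules of a finite set $R$ until nothing changes.

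**Shapes.** Let $P$ be a finite or cofinite set of URIs. A triple $\langle u,p,v\rangle$ with $p\in P$ is a *$P$-step* from $u$ to $v$ and a *$P^-$-step* from $v$ to $u$. We write $p$ for $\{p\}$, and $\sigma^-$ for the reverse of a step $\sigma$. A *path expression* $\pi$ is a regular expression over steps. *Shapes* are given by

$$\varphi::=\top\mid\bot\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists_n\pi.\varphi\mid\forall_n\pi.\varphi .$$

An atom $a$ is a shape name $s$, a kind $\kappa$, or a test $\{c\}$ for equality with a constant $c$, which is then called a *nominal*. The shape $\exists_n\pi.\varphi$, with $n\ge1$, holds at $u$ if at least $n$ nodes reachable from $u$ by $\pi$ satisfy $\varphi$. The shape $\forall_n\pi.\varphi$, with $n\ge0$, holds if all but at most $n$ of these nodes satisfy $\varphi$. Numbers are written in binary.

Shapes are closed under negation, since $\neg\exists_{n+1}\pi.\varphi$ is equivalent to $\forall_n\pi.\neg\varphi$. A *cap* is a shape $\forall_n\pi.\varphi$ with $n\ge1$. For example, `sh:maxCount 1` on $p$ is the cap $\forall_1p.\bot$, while `sh:closed` is expressed by $\forall_0P.\bot$ with $P$ cofinite.

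This syntax follows the usual abstraction of SHACL [2]. It omits `sh:uniqueLang` and the property-pair constraints (equality, disjointness and order). Value tests must be expressible by kinds and constants.

## 3 Problem Description

A *shape schema* is a triple $S=\langle S^G,S^\Delta,\chi\rangle$. Here $S^G$ is a finite set of triple patterns, $S^\Delta$ gives each of their variables a set of admissible kinds, and $\chi$ is a shape. A triple is *modelled* if it instantiates a pattern with terms of admissible kinds.

The *nodes* of a graph $I$ are its subjects and objects and the nominals of $\chi$. The graph is an *instance* of $S$ if all its triples are modelled and some assignment of sets of nodes to the shape names makes $\chi$ true at every node. We write $\mathbb I(S)$ for the set of instances.

SHACL targets become implications in $\chi$, and shape definitions become equivalences. For recursive definitions this gives the supported-model semantics [10]. The schemas of [18] have $\chi=\top$.

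Following [18], a schema $T$ is a *consequence* of $S$ under an operation $F$ on graphs if

$$\mathbb I(T)=\{J\mid J\subseteq F(I)\text{ for some }I\in\mathbb I(S)\}.$$

It is denoted by $r(S)$ when $F=r(\cdot)$, and by $con(S,R)$ when $F=clos(\cdot,R)$. A rule $r\in R$ is *applicable* if it has a match in $clos(I,R\setminus\{r\})$ for some instance $I$.

**Sorted graphs.** Let $K$ be a finite set of terms containing all constants of $S$ and $R$. The *sort* of a term is the term itself if it lies in $K$, and its kind otherwise. Every sort determines a kind.

A *sorted graph* has a possibly infinite set of vertices, each with a sort, and a set of triples of vertices whose first two entries have URI kinds. Each $c\in K$ is the sort of at most one vertex. We apply rules only when all these vertices are present. Patterns, steps, tests and rules depend only on sorts and on equality, so they make sense in sorted graphs.

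We view a graph as a sorted graph on its terms together with $K$. Conversely, a *copy* of a finite sorted graph is a graph obtained by replacing its vertices with distinct terms of the same sorts. An *embedding* is an injection that preserves sorts and triples.

**Tagged schemas.** A *tag symbol* $f$ has an arity and a sort. A *tag* is an expression $f(a_1,\dots,a_j)$ with distinct $a_i\in\mathbb N$, and has the sort of $f$. A *component* consists of:

- finitely many tag symbols, where each $c\in K$ is the sort of exactly one symbol, of arity 0;
- finitely many patterns $\langle f(\bar x),g(\bar y),h(\bar z)\rangle$, where $f$ and $g$ have URI kinds and no variable is repeated within one tuple.

The *unfolding* of a component is the sorted graph on all its tags whose triples arise from the patterns by injective assignments of numbers to variables. A *tagged schema* is a finite set of components. Its instances are the graphs that embed into one of the unfoldings.

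As an example, consider a mine with one kind for observations and one for areas. The schema allows $\mathsf{foi}$ (feature of interest) triples from observations to areas, and $\chi=\forall_1\mathsf{foi}.\bot$. A rule declares two different observations $\mathsf{near}$ if they share a feature of interest. The consequence has the patterns

$$\langle obs(x,y),\mathsf{foi},area(y)\rangle,\qquad\langle obs(x,y),\mathsf{near},obs(x',y)\rangle .$$

Any two of $\langle o_1,\mathsf{near},o_2\rangle$, $\langle o_1,\mathsf{foi},\mathsf{TunnelA}\rangle$ and $\langle o_2,\mathsf{foi},\mathsf{TunnelB}\rangle$ form an instance, but all three do not. The instances of a triplestore schema are closed under union, so no such schema expresses this consequence.

**Width.** We treat different occurrences of a subformula of $\chi$ as different subformulas. For each subformula $\psi=\forall_n\pi.\varphi$, let $\mathcal A_\psi$ be the position automaton of $\pi$. It reads steps, and has linearly many states and no $\varepsilon$-transitions. No transition enters its initial state $q_0$.

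A *claim* is a subformula of $\chi$, or a pair $(\psi,q)$ with $q$ a state of $\mathcal A_\psi$. A *labelling* of a set $V$ gives each $u\in V$ a set of claims. For each claim $(\psi,q)$ of $u$, it also gives a repetition-free list $\ell_{\psi,q}(u)$ of at most $n$ elements of $V$. The list is meant to hold the exceptions to $\varphi$ that are reachable from $u$ starting in state $q$.

An *annotation* of a graph $I$ is a labelling of a finite set of terms, including all terms of $I$ and all nominals, that satisfies three conditions.

**(A1)** Every element $u$ is consistent:

- It does not claim $\bot$, nor both $s$ and $\neg s$. Its claims of the form $\kappa,\neg\kappa,\{c\},\neg\{c\}$ are true of it. If it is a nominal, it claims $\chi$.
- It claims both parts of each claimed conjunction and some part of each claimed disjunction.
- For $\psi=\forall_n\pi.\varphi$, if it claims $\psi$ then it claims $(\psi,q_0)$. If it claims $(\psi,q)$ with $q$ final, then it claims $\varphi$ or occurs in $\ell_{\psi,q}(u)$.

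**(A2)** Every triple $t$ is modelled, and its subject and object claim $\chi$. Moreover, suppose that $t$ is a $\sigma$-step from $w$ to $w'$, that $w$ claims $(\psi,q)$, and that $\mathcal A_\psi$ can move from $q$ to $q'$ on $\sigma$. Then $w'$ claims $(\psi,q')$, and all entries of $\ell_{\psi,q'}(w')$ occur in $\ell_{\psi,q}(w)$.

**(A3)** If $u$ claims $\exists_n\pi.\varphi$, then at least $n$ elements that claim $\varphi$ are reachable from $u$ by $\pi$.

An element *depends on* those reached from it by following zero or more list entries. A graph has *width at most $d$* if it has an annotation in which each element depends on at most $d$ elements. A schema has width at most $d$ if all its instances do, and *bounded width* if this holds for some $d\ge1$.

**Lemma 1.** *A graph is an instance of $S$ if and only if it has an annotation.*

**Lemma 2.** *Let $\chi=\chi_0\wedge\bigwedge_j(\theta_j\vee\forall_{n_j}\sigma_j.\varphi_j)$, where each $\sigma_j$ is a step, each $n_j\ge1$, and $\chi_0,\theta_j,\varphi_j$ contain no caps. Call a $\sigma_j$-step* capped *if it starts at a node that violates $\theta_j$. Suppose that in every instance, under every witnessing assignment, each simple path of capped steps has length at most $h$. Then $S$ has width at most $1+b+\dots+b^h$, where $b=\sum_jn_j$.*

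In particular, schemas without caps have width 1. If the $\sigma_j$ are predicates with only literal values, the width is at most $1+b$. The mine example has width at most 2.

## 4 Computing the Schema Consequence

Fix $S$, $R$ and $d$. Let $k$ be the largest number of variables in a rule, and let $n^*$ be the largest index of an $\exists$ in $\chi$, or 0 if there is none. Put

$$Y_0=\{1,\dots,d\cdot\max(4,k,n^*+1)\}.$$

Let $B$ be a set of $d|K|$ reserved identifiers, disjoint from $\mathbb N$.

**Records.** A *record* $\rho$ is a set of at most $d$ elements of $B\cup\mathbb N$, equipped with sorts, a labelling that satisfies (A1), and a *root* that depends on every element. For $a\in\rho$, the *subrecord* $\rho{\downarrow}a$ has root $a$ and is the restriction of $\rho$ to the elements on which $a$ depends.

A *base* $\beta$ assigns to each $c\in K$ a record $\beta(c)$ with elements in $B$ and a root of sort $c$. Let $V_\beta$ be the set of records $\rho$ in which every element $a$ of a sort $c\in K$ has $\rho{\downarrow}a=\beta(c)$. This set is closed under subrecords.

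We now treat records as vertices. A record $\rho\in V_\beta$ receives the sort, claims and lists of its root, with every list entry $a$ replaced by $\rho{\downarrow}a$. This labelling of $V_\beta$ satisfies (A1). Each record depends only on its at most $d$ subrecords, and only $\beta(c)$ can have sort $c$.

**Saturation and elimination.** For $W\subseteq V_\beta$, let $G[W]$ be the sorted graph on $W$ containing *all* well-formed triples that satisfy (A2). Call $W$ *viable* if it is closed under subrecords and (A3) holds in $G[W]$.

For each base $\beta$, start with the set $W$ of those records in $V_\beta$ whose elements lie in $B\cup Y_0$. Repeatedly delete a record that has a subrecord outside $W$ or violates (A3) in $G[W]$. If some $\beta(c)$ is missing at the end, discard $\beta$. Otherwise, the final graph $G[W]$ is the *critical instance* $\mathbb C_\beta$.

**Reading off the schema.** Traverse a record $\rho$ breadth-first from its root, taking the lists in a fixed order. Let $a_1,\dots,a_j$ be its elements in $\mathbb N$, in order of appearance. Let $f$ be $\rho$ with each $a_i$ replaced by an $i$-th placeholder. We regard $f$ as a tag symbol with the sort of the root, and identify $\rho$ with $f(a_1,\dots,a_j)$.

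Let $F$ be $r(\cdot)$ or $clos(\cdot,R)$. For each remaining base we output one component. Its symbols are those of the vertices of $\mathbb C_\beta$. Its patterns are the triples of $F(\mathbb C_\beta)$, with numbers read as variables. We report $r$ as applicable if it has a match in some $clos(\mathbb C_\beta,R\setminus\{r\})$.

**Theorem 1.** *Let $S$ be a shape schema of width at most $d$, let $R$ be a finite set of rules, and let $r\in R$. The procedure computes $r(S)$ and $con(S,R)$ as tagged schemas and decides whether $r$ is applicable. It takes time $2^{\mathrm{poly}(N,d)}$, where $N$ is the size of $S$ and $R$.*

*Without the width assumption, its answers are exact for the class of instances of width at most $d$. If $\chi=\top$ and $R$ is fixed, the answers can be computed in polynomial time.*

**Complexity.** The next theorem shows that the exponential cost is unavoidable. By part (b) and the time hierarchy theorem, no algorithm decides applicability in time $2^{\mathrm{poly}(N,\log d)}$.

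**Theorem 2.** *On inputs $(S,R,r,d)$ where $S$ has width at most $d$, applicability is:*

*(a) EXPTIME-complete if $d$ is written in unary, and hard already for $d=1$;*

*(b) 2EXPTIME-complete if $d$ is written in binary;*

*(c) in NP if $\chi$, $R$ and $d$ are fixed, and NP-complete for one such choice.*

*The lower bounds use only rules of the form allowed in [18].*

**Necessity of bounded width.** Call $S$ a *cardinality schema* if its patterns have constant predicates and $\chi$ is a conjunction of shapes $\neg\kappa\vee\forall_n\sigma.\bot$, where $n\ge1$ and $\sigma$ is a predicate or its inverse. Let $n(\kappa,\sigma)$ be the least such $n$, or $\infty$ if there is none.

A *link* is a tuple $(\kappa,\sigma,\kappa')$ with $n(\kappa,\sigma)<\infty$ such that some modelled triple is a $\sigma$-step from a term of kind $\kappa$ to a different term of kind $\kappa'$, neither being a constant of $S$. The digraph $H_S$ has the links as vertices. It has an arc from $(\kappa,\sigma,\kappa')$ to $(\kappa',\sigma',\kappa'')$ unless both $\sigma'=\sigma^-$ and $n(\kappa',\sigma')=1$. It can be built in polynomial time.

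**Theorem 3.** *For every cardinality schema $S$, the following are equivalent:*

1. *$H_S$ is acyclic.*
2. *$S$ has bounded width.*
3. *Some algorithm computes a tagged schema $con(S,R)$ from $R$.*
4. *Applicability on $S$ is decidable.*

Here $R$ ranges over all rule sets of Section 2. The undecidability proof uses filters and variable predicates. All proofs are in the appendix.

## 5 Related Work

The closest work is [18] and its sequel [19]. The sequel adds linear existential constraints to triplestore schemas and detects which of them inference can violate. It does not handle cardinality upper bounds, and it still restricts rule consequents. We do not address its preservation question, since the consequences studied here are closed under subgraphs.

Seifer et al. give a sound but incomplete method for inferring the output shapes of a non-recursive query [22], and extend their approach to property graphs [23]. Boneva et al. [7] type-check transformations defined by acyclic conjunctive path queries. Ahmetaj et al. [3] combine shapes with recursive rules and study the validation of a given graph. Satisfiability and containment of recursive SHACL without rules are studied in [17, 20]. To our knowledge, exact consequences of recursive rules have not previously been computed for shapes with paths and counting.

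Symbolic evaluation of Datalog with equalities is well understood. It appears in constraint databases [14] and in the optimal type inference of de Moor et al. [12]. Allowing repeated variables in [18] would need nothing more, and our Lemma 3 is a standard argument of this type, phrased with the group actions of [6].

Our deletion procedure adapts Pratt's type elimination [21]. At width 1, the critical instances resemble the templates used for description logics in [5]. Bounded width is analogous to locally finite algebraic closure, which Cherlin, Shelah and Shi [9] use to obtain universal graphs. Our contribution is the record construction, which gives computable universal graphs for shapes with counting, all of whose large finite restrictions are valid instances.

Abiteboul and Hull [1] showed that functional dependencies make static analysis of Datalog undecidable in general. Datalog nonemptiness is also undecidable over an infinite successor structure [13]. Theorem 3 identifies exactly the cardinality schemas on which undecidability arises, and does so by defining a successor relation with rules. The machine encoding for Theorem 2(b) follows familiar Datalog techniques [11].

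## 6 Conclusion

Exact schema consequences remain computable when triple patterns are combined with shapes of bounded width, and we have determined the complexity of applicability in this setting. For cardinality schemas, bounded width is also necessary for decidability.

The results are theoretical, and the procedure has not been implemented. For general shape schemas we give a sufficient condition for bounded width, but no test for it and no analogue of Theorem 3. Property-pair constraints and least-fixed-point semantics for recursive shapes are not covered.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** ($\Rightarrow$) Fix an instance and a witnessing assignment. Let each node claim the subformulas that are true at it.

For $\psi=\forall_n\pi.\varphi$, let $X_{\psi,q}(u)$ be the set of nodes that violate $\varphi$ and are reachable from the node $u$ by a sequence of steps accepted from state $q$. Let $u$ claim $(\psi,q)$ exactly when $|X_{\psi,q}(u)|\le n$, with this set as its list. Terms that are not nodes claim nothing.

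Conditions (A1) and (A3) follow from the semantics of shapes. In the situation of (A2), prefixing a path with the step from $w$ to $w'$ shows that $X_{\psi,q'}(w')\subseteq X_{\psi,q}(w)$. Hence (A2) holds as well.

($\Leftarrow$) Given an annotation, assign to each shape name the nodes that claim it. We show by induction on subformulas that every subformula claimed by a node is true there. The atomic and Boolean cases follow from (A1), and the case $\exists_n\pi.\varphi$ follows from (A3).

Suppose that $u$ claims $\psi=\forall_n\pi.\varphi$, and that $v$ is reachable from $u$ by $\pi$. Take a witnessing path $u=u_0,\dots,u_j=v$ with an accepting run $q_0,\dots,q_j$. By (A1) and (A2), each $u_i$ claims $(\psi,q_i)$, and each list along the path is contained in the previous one. By (A1), $v$ claims $\varphi$ or occurs in its own list, and hence in $\ell_{\psi,q_0}(u)$. So at most $n$ such nodes $v$ violate $\varphi$.

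Finally, all nodes claim $\chi$ and all triples are modelled, by (A1) and (A2). ∎

**Proof of Lemma 2.** Take the annotation constructed above, and put $\psi_j=\forall_{n_j}\sigma_j.\varphi_j$. Remove the claims $\psi_j$ and $(\psi_j,q_0)$ from all nodes that satisfy $\theta_j$. The result is still an annotation, because these nodes claim $\theta_j$ and no transition enters $q_0$.

Lists for subformulas $\forall_0\pi.\varphi$ are empty. The list of $u$ for the final state of $\mathcal A_{\psi_j}$ can contain only $u$. Its remaining lists hold at most $b$ entries in total, each reached by a capped step. A shortest chain of list entries is therefore a simple path of capped steps, which gives the bound. ∎

## B Proof of Theorem 1

Call a sorted graph $G$ *symmetric* if the permutations $\gamma$ of $\mathbb N$ act on it by automorphisms, and each vertex $v$ has a set $id(v)$ of at most $d$ numbers such that:

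- $id(\gamma v)=\gamma(id(v))$;
- $\gamma v=v$ whenever $\gamma$ fixes $id(v)$ pointwise.

A vertex of sort $c\in K$ is fixed by every permutation, so its set is empty. For $Y\subseteq\mathbb N$, let $G|Y$ be the subgraph induced by the vertices with $id(v)\subseteq Y$. We use the same notation for sets of vertices.

We repeatedly use the following fact.

**(M)** *If $Y$ is finite and $|Y|\ge jd$, then for any $j$ vertices some permutation moves all of them into $G|Y$ and fixes those among them that are already there.*

Indeed, their identifiers form a set $Z$ with $|Z|\le|Y|$. It suffices to exchange $Z\setminus Y$ with a subset of $Y\setminus Z$.

**Lemma 3.** *Let $G$ be symmetric, and let $Y$ be finite with $|Y|\ge|Y_0|$.*

*(a) If a sequence of steps leads from $u$ to $v$ in $G$, and $u,v$ lie in $G|Y$, then it leads from $u$ to $v$ in $G|Y$.*

*(b) If $G$ contains all constants, and $F$ is $r(\cdot)$ or $clos(\cdot,R')$ with $R'\subseteq R$, then $F(G)$ is symmetric and $F(G)|Y=F(G|Y)$.*

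**Proof.** (a) We use induction on the length of the sequence. The empty sequence is trivial. Otherwise, let the first triple of the path have predicate vertex $p$ and lead to $u'$. Apply (M) to $u,v,p,u'$, obtaining $\gamma$. The image of the path under $\gamma$ has the same ends, and its first triple lies in $G|Y$. Apply the induction hypothesis to $\gamma u'$ and $v$.

(b) Automorphisms map matches to matches, so applying rules preserves symmetry. Clearly $r(G|Y)\subseteq r(G)|Y$. Conversely, let a match $m$ produce a triple $t$ whose vertices lie in $G|Y$. Apply (M) to the at most $k$ values of $m$. Then $\gamma\circ m$ is a match in $G|Y$. It still produces $t$, since $\gamma$ preserves sorts and fixes each vertex of $t$. This proves the claim for one application of any rule. Induction on rounds, followed by a union over all rounds, proves it for closures. ∎

Condition (A2) concerns one triple at a time, so $G[W]$ is an induced subgraph of $G[W']$ whenever $W\subseteq W'$. Thus (A3) remains true at a vertex when $W$ grows, and any union of viable sets is viable.

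Let $W_\beta$ be the largest viable subset of $V_\beta$, and put $G_\beta=G[W_\beta]$. Call $\beta$ *good* if $W_\beta$ contains every $\beta(c)$.

Permutations of $\mathbb N$ act on $V_\beta$ by renaming elements. They preserve sorts and claims and commute with lists, so they preserve $W_\beta$. Hence $G_\beta$ is symmetric, where $id(\rho)$ is the set of elements of $\rho$ in $\mathbb N$.

**Lemma 4.** *If $Y$ is finite and $|Y|\ge|Y_0|$, then $W_\beta|Y$ is the largest viable subset of $V_\beta|Y$. If $\beta$ is also good, every copy of $G_\beta|Y$ is an instance of $S$ of width at most $d$.*

**Proof.** The set $W_\beta|Y$ is closed under subrecords. Suppose that one of its records $\rho$ claims $\exists_n\pi.\varphi$, and choose $n$ witnesses in $G_\beta$. By (M), some automorphism fixes $\rho$ and moves all the witnesses into $G_\beta|Y$. Their images are distinct, claim $\varphi$, and are reachable from $\rho$ by $\pi$ in $G_\beta$. By Lemma 3(a), they are reachable by $\pi$ in $G_\beta|Y$.

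So $W_\beta|Y$ is viable. It is the largest viable subset of $V_\beta|Y$ because every viable set lies in $W_\beta$.

If $\beta$ is good, then $G_\beta|Y$ is finite, contains all constants and satisfies (A1)–(A3). Each vertex depends on at most $d$ vertices. The labelling transfers to any copy, and Lemma 1 applies. ∎

The elimination procedure never deletes a member of a viable subset of $V_\beta|Y_0$, and it ends with a viable set. By Lemma 4, it keeps exactly the good bases, and $\mathbb C_\beta=G_\beta|Y_0$.

**Lemma 5.** *Every instance $I$ of width at most $d$ embeds into $G_\beta$ for some good base $\beta$.*

**Proof.** Take a witnessing annotation on a set $V$, and add any missing elements of $K$ with no claims. The constants together depend on at most $d|K|$ elements. Name the elements of $V$ injectively, using $B$ for these and $\mathbb N$ for the others.

Let $e(u)$ be the record with root $u$ that consists of the elements on which $u$ depends, under these names. Put $\beta(c)=e(c)$. Whenever $u$ depends on $v$, we have $e(u){\downarrow}v=e(v)$. Hence $e(V)\subseteq V_\beta$, and $e(V)$ is closed under subrecords. The map $e$ is injective and preserves sorts, claims and lists.

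It follows that $e$ maps the triples of $I$ to triples satisfying (A2). It also maps the witnesses and paths required by (A3) to witnesses and paths in $G[e(V)]$. So $e(V)$ is viable and lies in $W_\beta$. In particular, $\beta$ is good. ∎

**Correctness of the consequence.** The identification of records with tags is injective and commutes with permutations. By (M), every vertex of $G_\beta$ is the image of a vertex of $\mathbb C_\beta$. By (M) and Lemma 3(b), the triples of $F(G_\beta)$ are exactly the images of those of $F(\mathbb C_\beta)$. So the component output for $\beta$ unfolds to $F(G_\beta)$.

It remains to show that a graph $J$ is contained in $F(I)$ for some instance $I$ of width at most $d$ if and only if $J$ embeds into $F(G_\beta)$ for some good $\beta$.

($\Rightarrow$) Lemma 5 gives an embedding of $I$ into $G_\beta$. Being injective and sort-preserving, it maps matches to matches. Hence it embeds $F(I)$, and therefore $J$, into $F(G_\beta)$.

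($\Leftarrow$) Let $e$ embed $J$ into $F(G_\beta)$. Choose a finite $Y\supseteq Y_0$ that contains all numbers used in its image. By Lemma 3(b), $e(J)\subseteq F(G_\beta|Y)$. Since kinds are infinite, there is a copy $I$ of $G_\beta|Y$ in which each $e(u)$ is replaced by $u$. Then $J\subseteq F(I)$, and $I$ is an instance of width at most $d$ by Lemma 4.

**Correctness of the applicability test.** Put $R'=R\setminus\{r\}$. Suppose that $r$ has a match in $clos(I,R')$, where $I$ has width at most $d$. Lemma 5 carries the match into some $clos(G_\beta,R')$. By (M) and Lemma 3(b), there is then a match in $clos(\mathbb C_\beta,R')$. The converse holds because copies of $\mathbb C_\beta$ are instances of width at most $d$.

**Running time.** A record over $B\cup Y_0$ can be written with $\mathrm{poly}(N,d)$ bits, and so can a base. There are therefore $2^{\mathrm{poly}(N,d)}$ bases, each with at most $M=2^{\mathrm{poly}(N,d)}$ such records. Elimination is polynomial in $M$ and $N$, since (A3) is checked by reachability in a product with an automaton. A closure takes at most $M^3+1$ rounds, each trying at most $M^k$ mappings per rule. The total is $2^{\mathrm{poly}(N,d)}$.

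If $\chi=\top$, take $d=1$. In Lemma 5 we may let every element claim $\top$ and name the constants in a fixed way, so a single base suffices. Then $M$ is polynomial in $N$, and so is the running time when $R$ is fixed. ∎

## C Proof of Theorem 2

The upper bounds in (a) and (b) follow from Theorem 1. For (c), guess a base. With $\chi$, $R$ and $d$ fixed, there are polynomially many records over $B\cup Y_0$, so the rest of the test takes polynomial time.

From now on we write $P(x,y)$ for $\langle x,P,y\rangle$ and $P(x)$ for $\langle x,P,P\rangle$.

**(a)** Satisfiability of an $\mathcal{ALC}$ concept $D$ with respect to a general TBox is EXPTIME-hard, and satisfiable inputs have finite models [4]. Read concept names as shape names and the two quantifiers as $\exists_1$ and $\forall_0$. Let $\chi$ be the conjunction of the TBox and $\neg\{c\}\vee D$, for a fresh URI $c$, and let all triples be modelled.

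There are no caps, so the width is 1. For a fresh predicate $\mathsf{go}$, a single rule with antecedent $\mathsf{go}(c)$ is applicable exactly when $D$ is satisfiable with respect to the TBox.

**(b)** Alternating exponential space equals 2EXPTIME [8]. It is therefore 2EXPTIME-hard to decide, given $h$ in unary and an alternating machine that stays within $2^h$ cells, whether it accepts the blank tape. We may assume that each non-halting configuration has a first and a second successor.

Put $P_{-1}=\emptyset$, $P_0=\{\mathsf{val}\}$, and $P_i=\{\mathsf l_i,\mathsf r_i\}$ for $1\le i\le h$. The patterns model exactly the triples with these predicates, and

$$\chi=\bigwedge_{i=0}^h\Big(\big(\forall_0P_i.\,\forall_0(\mathbb U\setminus P_{i-1}).\bot\big)\wedge\bigwedge_{p\in P_i}\forall_1p.\bot\Big).$$

Forward paths in an instance have length at most $h+1$. Lemma 2 thus gives a width bound with polynomially many bits.

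At height 0, a node *spells* its $\mathsf{val}$-value. At height $i$, it spells the concatenation of the words that its $\mathsf l_i$-successor and its $\mathsf r_i$-successor spell at height $i-1$. All predicates are functional, so a node spells at most one word at each height.

Given a nondeterministic automaton over pairs of letters, introduce fresh predicates $T_i^{q,q'}$. For each transition from $q$ to $q'$ on $(a,a')$, add

$$\mathsf{val}(x,a),\ \mathsf{val}(y,a')\to T_0^{q,q'}(x,y).$$

For all $1\le i\le h$ and all states $q,q',q''$, add

$$\mathsf l_i(x,x_1),\ \mathsf r_i(x,x_2),\ \mathsf l_i(y,y_1),\ \mathsf r_i(y,y_2),\ T_{i-1}^{q,q'}(x_1,y_1),\ T_{i-1}^{q',q''}(x_2,y_2)\to T_i^{q,q''}(x,y).$$

By induction, $T_i^{q,q'}(x,y)$ is derived exactly when $x$ and $y$ spell words at height $i$ that, read in parallel, can take the automaton from $q$ to $q'$.

Automata of polynomial size recognise the initial configuration, the configurations in an accepting state, and the $j$-th successor relation on existential or on universal configurations. Polynomially many rules therefore define corresponding predicates $\mathsf{Init}$, $\mathsf{Fin}$, $\mathsf{Ex}_j$ and $\mathsf{All}_j$, for $j=1,2$, on the words spelled at height $h$. Add

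$$\mathsf{Fin}(x)\to\mathsf{Acc}(x),\qquad \mathsf{Ex}_j(x,y),\ \mathsf{Acc}(y)\to\mathsf{Acc}(x),$$
$$\mathsf{All}_1(x,y),\ \mathsf{All}_2(x,y'),\ \mathsf{Acc}(y),\ \mathsf{Acc}(y')\to\mathsf{Acc}(x).$$

Let $r$ have the antecedent $\mathsf{Init}(x),\mathsf{Acc}(x)$. In any instance, $\mathsf{Acc}(x)$ is derived only if the machine accepts from the unique word that $x$ spells at height $h$. Conversely, take the instance with one complete binary tree for each configuration. There $\mathsf{Acc}$ is derived for every configuration from which the machine accepts. So $r$ is applicable exactly when the machine accepts.

**(c)** We reduce from CNF satisfiability. Represent the clauses by URIs $C_1,\dots,C_m$, where $C_1=\mathsf{first}$, and put $C_{m+1}=\mathsf{last}$. All patterns are ground:

- $\mathsf{next}(C_j,C_{j+1})$ for $1\le j\le m$;
- $\mathsf{pos}(C_j,v)$ or $\mathsf{neg}(C_j,v)$ for each positive or negative occurrence of a variable $v$ in $C_j$;
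- $\mathsf{val}(v,0)$ and $\mathsf{val}(v,1)$ for each variable $v$, where 0 and 1 are literals.

Let $\chi=\forall_1\mathsf{val}.\bot$, so that the width is at most 2. The rules are

$$\mathsf{next}(\mathsf{first},y)\to\mathsf{OK}(\mathsf{first}),$$
$$\mathsf{OK}(x),\ \mathsf{pos}(x,v),\ \mathsf{val}(v,1),\ \mathsf{next}(x,y)\to\mathsf{OK}(y),$$

and the analogous rule with $\mathsf{neg}$ and 0. An instance gives each variable at most one value, and every assignment can be realised together with all the clause triples. Hence a rule with antecedent $\mathsf{OK}(\mathsf{last})$ is applicable exactly when the formula is satisfiable. ∎

## D Proof of Theorem 3

Suppose that $H_S$ is acyclic. In an instance, consider a simple path of capped steps that avoids the constants of $S$. Each of its steps gives a link. If a step $\sigma$ is followed by $\sigma^-$, then the middle node has two different $\sigma^-$-successors, so its bound for $\sigma^-$ is at least 2. The links thus form a walk in $H_S$, whose length is bounded.

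An arbitrary simple path visits each constant at most once, so all simple paths of capped steps have bounded length. Lemma 2 gives (1)⇒(2), and Theorem 1 gives (2)⇒(3) and (2)⇒(4).

Now suppose that $H_S$ has a cycle. We refute (3) and (4) by a reduction from the halting problem for two-counter machines started with zero counters, which is undecidable [15]. Counter values will be distances from a fixed node. The upper bounds allow positive rules to certify that a distance is *large*, because a rule can see that it has listed all successors of a node.

**Neighbourhoods.** Let $\Sigma(\kappa)$ be the set of steps $\sigma$ that occur in a link $(\kappa,\sigma,\kappa')$. In an instance, write $u\rightsquigarrow v$ if $u$ has kind $\kappa$ and some step in $\Sigma(\kappa)$ leads from $u$ to $v$. Call $u$ *full* if it has exactly $n(\kappa,\sigma)$ successors for each $\sigma\in\Sigma(\kappa)$.

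Let $\mathsf{Node}(u)$ hold for the URIs that are subjects or objects of the instance. Let $\mathsf E(u,v)$ hold if $u$ and $v$ are URIs and $v$ is reached from $u$ by one or two $\rightsquigarrow$-moves. Finitely many rules with kind filters define both predicates.

A *neighbourhood pattern* $\mathcal N(u;u_1,\dots,u_t)$ is an antecedent built as follows. It contains $\mathsf{Node}(u)$ and fixes the kind $\kappa$ of $u$. For each $\sigma\in\Sigma(\kappa)$, it names $n(\kappa,\sigma)$ pairwise different $\sigma$-successors of $u$ and fixes their kinds. It then does the same once more for each of these successors. The variables $u_1,\dots,u_t$ are the named successors, at either level, that have URI kinds.

There are finitely many such patterns. One of them matches at $u$ whenever $u$ and its $\rightsquigarrow$-successors are full. Because of the upper bounds, every match maps $\{u_1,\dots,u_t\}$ onto the set of *all* $\mathsf E$-successors of $u$.

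**The rules.** Let $\Pi$ consist of the predicates of $S$ and fresh predicates $\mathsf{Node}$, $\mathsf E$, $\mathsf{Num}$, $\mathsf{Succ}$, and one for each machine state. Every triple has a URI as its subject, so the cycle in $H_S$ passes through a URI kind. Choose a URI $z\notin\Pi$ of this kind that is not a constant of $S$. Write $\mathsf{Far}(u,x,y)$ for the triple $\langle u,x,y\rangle$. Add the following rules, with one rule (R3) for each neighbourhood pattern.

- **(R1)** $\mathsf{Node}(z)\to\mathsf{Num}(z)$.
- **(R2)** $\mathsf{Node}(u),\ \mathsf{Node}(y),\ u\ne y\to\mathsf{Far}(u,z,y)$.
- **(R3)** $\mathcal N(u;u_1,\dots,u_t),\ \mathsf{Node}(y),\ u\ne y,\ \mathsf{Succ}(x,x'),\ \mathsf{Far}(u_1,x,y),\dots,\mathsf{Far}(u_t,x,y)\to\mathsf{Far}(u,x',y)$.
- **(R4)** $\mathsf{Num}(x),\ \mathsf E(x,y),\ \mathsf{Far}(z,x,y),\ y\notin\Pi\to\mathsf{Succ}(x,y),\ \mathsf{Num}(y)$.

A fact $q(x,y)$ represents a machine configuration in state $q$. Add $\mathsf{Num}(z)\to q_{\mathrm{start}}(z,z)$. An increment, a decrement and a successful zero test on the first counter become, respectively,

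$$q(x,y),\mathsf{Succ}(x,x')\to q'(x',y),\qquad q(x',y),\mathsf{Succ}(x,x')\to q'(x,y),\qquad q(z,y)\to q'(z,y).$$

The second counter is treated in the same way.

**Soundness.** Fix any instance. Let $\delta$ be the directed distance along $\mathsf E$, and put $|x|=\delta(z,x)$. Simultaneous induction on derivations gives the following facts.

- If $\mathsf{Num}(x)$ is derived, then $x\notin\Pi$ and $|x|<\infty$.
- If $\mathsf{Succ}(x,y)$ is derived, then $x,y\notin\Pi$ and $|y|=|x|+1<\infty$.
- Every triple $\mathsf{Far}(u,x,y)$ produced by (R2) or (R3) has $x\notin\Pi$ and $\delta(u,y)>|x|$.

The conditions on $\Pi$ keep $\mathsf{Far}$-triples apart from all other triples. The cases (R1) and (R2) are immediate. In (R3), $u\neq y$ and every $\mathsf E$-successor $u_i$ of $u$ has $\delta(u_i,y)>|x|$, so $\delta(u,y)>|x|+1=|x'|$. In (R4), $|x|<|y|\le|x|+1$.

It follows that $q(x,y)$ is derived only if the machine reaches state $q$ with counter values $|x|$ and $|y|$.

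**Completeness.** Suppose that the machine halts, and that its counters never exceed $L$. Unroll the cycle of $H_S$ into a path of $2L+1$ steps that starts at $z$ and otherwise uses distinct fresh terms of the prescribed kinds. Its triples are modelled. A node has two successors for the same step only where some $\sigma$ is followed by $\sigma^-$, and there the bound is at least 2. So the path is an instance.

Next, attach fresh leaves along links until every node within tree distance $2L+1$ of $z$ is full. Attaching a leaf raises one count at its parent, which was below its bound, and gives the leaf a single successor. The result is therefore a finite tree and an instance.

No two literals are adjacent, so all URIs on the unrolled path are reachable from $z$ along $\mathsf E$. An $\mathsf E$-edge spans at most two tree edges. Hence there is an $\mathsf E$-path $z=x_0,\dots,x_L$ with $|x_i|=i$.

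We prove by induction on $i\le L$ that the following are derived:

- $\mathsf{Num}(x_i)$ and, if $i>0$, $\mathsf{Succ}(x_{i-1},x_i)$;
- $\mathsf{Far}(u,x_i,y)$ for all URI nodes $u,y$ with $|u|\le L-i$ and $\delta(u,y)>i$.

For $i=0$, use (R1) and (R2). Assume the claim for some $i<L$. It gives $\mathsf{Far}(z,x_i,x_{i+1})$, so (R4) derives $\mathsf{Succ}(x_i,x_{i+1})$ and $\mathsf{Num}(x_{i+1})$.

Now let $|u|\le L-i-1$ and $\delta(u,y)>i+1$. The node $u$ and its neighbours are full, so a neighbourhood pattern matches at $u$. Each $u_j$ satisfies $|u_j|\le L-i$ and $\delta(u_j,y)>i$. The induction hypothesis and (R3) then give $\mathsf{Far}(u,x_{i+1},y)$.

The machine rules can now follow the halting run, using $x_i$ for the counter value $i$.

Thus the machine halts exactly when the closure of some instance contains a triple with predicate $q_{\mathrm{halt}}$. This is the applicability of an additional rule with antecedent $q_{\mathrm{halt}}(x,y)$, so (4) fails. It could also be read from a tagged schema consequence, by looking for a pattern with that predicate, so (3) fails as well. ∎
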